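# Estimation of the size of a jump across an unknown edge in random design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function on $[0,1]^d$, $d\ge2$, is continuous apart from a jump across an unknown edge. We ask whether the edge has to be found before the jump can be measured. If the edge is merely continuous, no estimate of the maximal jump size is consistent, in contrast to the univariate case. For a jump of constant size across an $\alpha$-Hölder edge, a background of smoothness $\beta\in[1/2,1]$ and a uniform design, we determine the exact minimax rate. Not knowing the edge is free if and only if $(d-1)/\alpha\le2\beta$. Beyond this threshold a new exponent appears, and the optimal estimate measures the jump on a scale finer than that on which the edge can be located.

*AMS classification:* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases:* Edge, jump size, minimax rate, nonparametric regression, random design.

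## 1 Introduction

Let $d\ge 2$, and suppose that we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random pair $(X,Y)$ in $[0,1]^d\times[0,1]$. Write $x=(u,v)$ and $X=(U,V)$, where $u\in[0,1]^{d-1}$ and $v\in[0,1]$. We assume that $m(x)=\mathbf E\{Y|X=x\}$ has the form

$$m(u,v)=f(u,v)+\Delta(u)\cdot 1\{v>g(u)\},\tag{1}$$

where $f$, $\Delta(\cdot)$ and $g:[0,1]^{d-1}\to[1/4,3/4]$ are unknown continuous functions. The conditional distribution of $Y$ is otherwise arbitrary. We call the graph of $g$ the edge, and we want to estimate the size of the maximal jump,

$$\Delta=\max_u|\Delta(u)|.$$

For $d=1$ the edge is a point. Kohler and Krzyżak (2013) showed that $\Delta$ can then be estimated strongly consistently, without any quantitative smoothness assumption and for every design whose support is a compact interval. They compare averages to the left and to the right of each point. Under smoothness assumptions, a jump point can be located so precisely that not knowing it has no effect on the rate for $\Delta$ (cf., e.g., Müller (1992) and Porter and Yu (2015)).

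For $d\ge2$ most of the literature concerns the edge or the regression surface (cf., e.g., Korostelev and Tsybakov (1993), Qiu (1998) and Henneuse (2024)). For an $\alpha$-Hölder edge, the minimax rate of the $L_1$ error is

$$\varepsilon_n=n^{-1/(\kappa+1)},\qquad\text{where }\kappa=\frac{d-1}{\alpha}$$

(Korostelev and Tsybakov (1993)). Consistent estimates of the jump size were given by Garlipp and Müller (2007) in the plane, and by Gunsilius and Van Dijcke (2023) for jump sets of finite surface measure in any dimension. Chen and Gao (2025) obtained the minimax rate $n^{-\beta/(2\beta+1)}$ for integrals of a $\beta$-smooth regression function over a hypersurface which is known or is a regular level set of a sufficiently smooth function. We are not aware of minimax results for the jump size when the error in locating the edge is not negligible.

The new difficulty for $d\ge2$ is that a sharp but rapidly oscillating edge looks like a blurred one. We first show that this destroys consistency. The theorem of Kohler and Krzyżak extends to (1) if $g$ has a modulus of continuity known up to a factor, but it fails for every estimate if $g$ is only continuous. We then determine the exact cost for $\alpha$-Hölder edges. For a jump of constant size and $f$ of smoothness $\beta\in[1/2,1]$, the minimax rate is

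$$r_n=\begin{cases}n^{-\frac{\beta}{2\beta+1}}&\text{if }\kappa\le2\beta,\\[1mm] n^{-\frac{\beta(2\kappa+3)}{(\kappa+1)(2\beta+\kappa+3)}}&\text{if }\kappa>2\beta,\end{cases}\tag{2}$$

with no logarithmic factor. Averaging on the two sides of an estimated edge, at the safe distance $\varepsilon_n$ from it, has a bias of order $\varepsilon_n^\beta$. For $\kappa>2\beta$ the rate (2) is faster than this by a power of $n$.

Several of our tools have precedents. Products of independent linear estimates, and lower bounds from mixtures that only close pairs of observations can tell apart, are familiar from the estimation of nonlinear functionals (cf. Bickel and Ritov (1988), Robins et al. (2009), Shen et al. (2020) and Kennedy et al. (2024)). The inconsistency proof is a diagonal argument of the kind used by Morvai, Kulkarni and Nobel (1999) and Devroye and Lugosi (2002). The ingredients specific to our problem are a quadratic representation of $\Delta^2$, nearly unbiased weights which localize it at the edge, and a random edge that oscillates on two scales.

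### 1.1 Notation

We write $\|\cdot\|$ for the maximum norm, $|R|$ for the volume of a box $R$, and $\bar m(R)=|R|^{-1}\int_Rm(x)\,dx$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Let $\alpha,\beta\in(0,1]$, $C>0$ and $\Delta_0\in(0,1/4]$. The class $\mathcal P$ consists of all distributions for which $X$ is uniform on $[0,1]^d$, (1) holds with a constant $\Delta(u)\equiv\Delta\in[\Delta_0,1]$, and

$$|g(u)-g(u')|\le C\|u-u'\|^\alpha,\qquad |f(u,v)-f(u',v')|\le C\left(\|u-u'\|^\alpha+|v-v'|\right)^\beta.\tag{3}$$

For $\alpha=1$ the condition on $f$ is the usual Hölder condition. In general it is the smoothness of a $\beta$-Hölder function of $v-g(u)$.

The letter $c$ and the constants in $O(\cdot)$ depend only on $d,\alpha,\beta,C,\Delta_0$ and may change from line to line.

### 1.2 Outline

Section 2 introduces two estimates. Section 3 states the results, and Section 4 contains the proofs.

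## 2 Definition of the estimates

### 2.1 An estimate for arbitrary designs

The first estimate adapts the data-dependent windows of Kohler and Krzyżak (2013). Let $\omega$ be nondecreasing with $\omega(t)\to0$ as $t\to0$. For $k\ge4$, let $N_k$ be the smallest integer $N\ge k$ with $\omega(1/N)\le k^{-2}$. Partition $[0,1]^{d-1}$ into cubes $I$ of side $1/N_k$, and $[0,1]$ into $k$ layers of equal length. Their products are the boxes of level $k$.

Let $k_n$ be the largest level at which every box contains at least $n/\log n$ design points. At this level, let $\bar Y_{I,l}$ be the mean response in the $l$-th box over $I$, and put

$$\bar\Delta_n=\max_{I,l}|\bar Y_{I,l+3}-\bar Y_{I,l}|.$$

If there is no such level, put $\bar\Delta_n=0$.

### 2.2 A rate optimal estimate

The second estimate is designed for $\mathcal P$ and large $n$. Put $\varepsilon=\varepsilon_n$, $w(s)=(s/C)^{1/\alpha}$ and

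$$h=\max\left\{n^{-1/(2\beta+1)},\ (\varepsilon/n^2)^{1/(2\beta+\kappa+3)}\right\}.\tag{4}$$

Since $(2\kappa+3)(2\beta+1)-(\kappa+1)(2\beta+\kappa+3)=(\kappa+2)(2\beta-\kappa)$, the second term is the larger one exactly when $\kappa>2\beta$. Hence $r_n=h^\beta$. Let $s_j=2^j\max\{h,\varepsilon\}$ for $j\ge0$, and let $J$ be the first index with $s_J\ge\varepsilon^{1/3}$.

We cut the data into consecutive subsamples whose sizes are independent Poisson variables. The subsamples $S_A,S_B,S_P$ have expected size $n/60$. The subsamples $S_{j,i}$, for $0\le j<J$ and $1\le i\le7$, have expected size $2^{-j/2}n/60$. The expected total is less than $n/2$. If the total exceeds $n$, the estimate is set to zero. For a subsample $S$ of expected size $\nu$ and a box $R$, put

$$M_S(R)=\frac1{\nu|R|}\sum_{i\in S}Y_i\,1\{X_i\in R\}.$$

**Differences.** Partition $[0,1]^{d-1}$ into cubes $I$ of side $1/\lceil1/w(h)\rceil$ with centres $u_I$, and let $R_{I,l}=I\times(lh,(l+1)h]$. For every pair $Q=(I,l)$ with $1/8\le lh\le7/8$, define

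$$A_Q=M_{S_A}(R_{I,l})-M_{S_A}(R_{I,l-1}),\qquad B_Q=M_{S_B}(R_{I,l+2})-M_{S_B}(R_{I,l-3}).$$

**Weights.** With $I(s)=\{u\in[0,1]^{d-1}:\|u-u_I\|\le w(s)\}$, put

$$D_S(Q,s)=M_S\big(I(s)\times(lh+5s,lh+6s]\big)-M_S\big(I(s)\times(lh-6s,lh-5s]\big).$$

Let $\tilde\Delta=\max\{\Delta_0,\max_QD_{S_P}(Q,s_J)\}$ be a pilot estimate, and define

$$T_{j,Q}=1-\prod_{i=1}^7\left(1-\frac{D_{S_{j,i}}(Q,s_j)}{\tilde\Delta}\right),\qquad W_Q=1\{D_{S_P}(Q,s_J)>\Delta_0/2\}\prod_{j=0}^{J-1}T_{j,Q}.$$

**The estimate.** Finally, put

$$Z_n=\sum_{Q=(I,l)}|I|\,W_QA_QB_Q,\qquad \hat\Delta_n=\sqrt{\min\{1,\max\{\Delta_0^2,Z_n\}\}}.$$

The idea is as follows. The mean of $A_Q$ is about $\Delta$ times the share of the edge over $I$ that passes near height $lh$. These shares add up to one, and the mean of $B_Q$ is about $\Delta$ whenever the share is positive. So the products add up to about $\Delta^2$, wherever the edge lies. For $\kappa>2\beta$ most boxes $R_{I,l}$ are empty, and the sum is carried by rare pairs of nearby observations. The weights suppress the noise from boxes far from the edge, while their mean at the edge is almost exactly one.

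## 3 Main results

**Theorem 1** **a)** *Assume (1), that the support of $X$ is $[0,1]^d$, and that $|g(u)-g(u')|\le L\,\omega(\|u-u'\|)$ for some $L<\infty$ and all $u,u'$. Then*

$$\bar\Delta_n\to\Delta\quad a.s.$$

**b)** *Let $X$ be uniform on $[0,1]^d$ and let $\theta\in[0,1)$. Let $\Delta_n^*$ be any sequence of estimates which converges to $\theta$ in probability whenever $Y\in\{0,1\}$ and (1) holds with Lipschitz functions $f,g$ and $\Delta(u)\equiv\theta$. Then there is a continuous $g$ such that for $Y=1\{V>g(U)\}$, where $\Delta=1$, a subsequence of $\Delta^*_n$ converges to $\theta$ in probability. In particular, no estimate is weakly consistent for all distributions satisfying (1), even if the design is known to be uniform.*

**Theorem 2** *Define $r_n$ by (2). There are constants $c_1,c_2>0$ such that the following holds for all large $n$.*

**a)** *If*

$$\kappa(1-2\beta)\le5\beta,\tag{5}$$

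*and in particular if $\beta\ge1/2$, then*

$$\sup_{\mathcal P}\mathbf E(\hat\Delta_n-\Delta)^2\le c_1r_n^2.$$

**b)** *For all $\alpha,\beta\in(0,1]$ and every estimate $\Delta_n^*$,*

$$\sup_{\mathcal P}\mathbf E(\Delta^*_n-\Delta)^2\ge c_2r_n^2.$$

**Remark 1.** The choice $\omega(t)=1/\log(e/t)$ in Theorem 1 a) covers all Hölder edges at once. For $\alpha=\beta=1$, Theorem 2 gives the rate $n^{-1/3}$ for $d=2,3$ and the rate $n^{-(2d+1)/(d(d+4))}$ for $d\ge4$. For Lipschitz edges in the plane, (5) means $\beta\ge1/7$, and the rate is $n^{-5\beta/(4\beta+8)}$ for $1/7\le\beta\le1/2$.

**Remark 2.** If $g$ is known, the difference of the averages over the strips of height $b$ above and below the edge has bias $O(b^\beta)$ and variance $O(1/(nb))$. This gives the rate $n^{-\beta/(2\beta+1)}$, which is optimal by (13) below. As $\kappa\ge1$, the inequality $\kappa\le2\beta$ implies (5). So for all $\alpha,\beta\in(0,1]$, the rate for a known edge is attainable without knowing the edge if and only if $\kappa\le2\beta$.

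**Remark 3.** The randomness of the design is essential. On the grid $\{1/N,\dots,1\}^d$ with $n=N^d$, the two functions in (13) with $b=1/(2N)$ coincide. Hence no estimate beats $n^{-\beta/d}$ there, even if the edge is flat and known. For $\alpha=1$ and $d>2\beta+1$ we have $r_n=o(n^{-\beta/d})$. Under (5), a random design with an unknown edge is then better than a grid with a known edge.

**Remark 4.** Replacing $\hat\Delta_n$ by its conditional expectation given the data removes the randomization and does not increase the risk. The estimate uses $\alpha,\beta,C,\Delta_0$ and the design distribution. We do not determine the rate for an unknown design, for a varying jump size, or when (5) fails.

## 4 Proofs

### 4.1 Consistency and inconsistency

For measurable $m:[0,1]^d\to[0,1]$, let $P_m^n$ be the law of the sample when $X$ is uniform and $Y$ is binary with regression function $m$. Fix $\theta\in[0,1)$. Let $\psi$ be the 1-periodic function which vanishes on $[0,\theta]$ and is the symmetric tent of height one on $[\theta,1]$. The Lebesgue measure of $\{z\in[0,1]:\psi(z)<t\}$ is

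$$\Psi(t)=\theta\,1\{t>0\}+(1-\theta)\min\{1,\max\{t,0\}\}.$$

**Lemma 1** *Let $g$ be continuous, let $\delta>0$, and let $u^{(1)}$ be the first coordinate of $u$. Put*

$$m(x)=\Psi\big((v-g(u))/\delta\big),\qquad m^{(N)}(x)=1\{v>g(u)+\delta\psi(Nu^{(1)})\}.$$

*Then $P^n_{m^{(N)}}(E)\to P_m^n(E)$ as $N\to\infty$, for every $n$ and every event $E$.*

**Proof.** Substitute $t=v-g(u)$. For fixed $t$, the function $m^{(N)}$ has period $1/N$ in $u^{(1)}$ and mean $\Psi(t/\delta)$. By Fubini's theorem and dominated convergence, $\int m^{(N)}\varphi\to\int m\varphi$ for every integrable $\varphi$.

Hence, for each $y\in\{0,1\}^n$, the integral of $\prod_{i:y_i=1}m^{(N)}(x_i)\prod_{i:y_i=0}(1-m^{(N)}(x_i))$ against a product $\prod_i\varphi_i(x_i)$ converges to the corresponding integral for $m$. Such products span a dense subspace of $L_1$, and the likelihoods are bounded by one. So the convergence holds against every integrable function. Apply this to the sections of $E$ and sum over $y$. □

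**Proof of Theorem 1.** **a)** Let $\mu$ be the law of $X$. Every box has positive $\mu$-measure, so $k_n\to\infty$ a.s. by the strong law of large numbers.

Level $k_n$ has at most $\log n$ boxes, and all levels with this property together have at most $(\log n)^2$ boxes. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for large $n$, the empirical versions of $\mu(R)$ and $\int_Rm\,d\mu$ are within $n^{-1/3}$ of these numbers for all such boxes $R$. Therefore $\bar Y_{I,l}$ differs from the $\mu$-average of $m$ over its box by $o(1)$, uniformly.

Let $e_{I,l}\in[0,1]$ be the proportion of the $\mu$-mass of this box that lies above the edge. Uniform continuity of $f$ and $\Delta(\cdot)$ gives

$$\bar Y_{I,l+3}-\bar Y_{I,l}=\Delta(u)(e_{I,l+3}-e_{I,l})+o(1),$$

uniformly in $I$, $l$ and $u\in I$. Thus $\limsup\bar\Delta_n\le\Delta$. For large $n$, the function $g$ varies by at most $Lk_n^{-2}<1/k_n$ on each $I$, so $g(I)$ lies in two consecutive layers $l+1,l+2$. For this $l$ we have $e_{I,l}=0$ and $e_{I,l+3}=1$. Thus $\liminf\bar\Delta_n\ge\Delta$.

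**b)** Start with $g_0\equiv1/4$ and $n_0=2$. Given a Lipschitz function $g_{k-1}$ and $n_{k-1}$, put $\delta_k=2^{-k}/n_{k-1}$ and

$$m_k(x)=\Psi\big((v-g_{k-1}(u))/\delta_k\big).$$

This function has the form (1) with edge $g_{k-1}$, a Lipschitz $f$ and $\Delta(u)\equiv\theta$. So there is an $n_k>n_{k-1}$ for which the event $E_k=\{|\Delta^*_{n_k}-\theta|>1/k\}$ has $P^{n_k}_{m_k}$-probability less than $1/k$. By Lemma 1 we can choose $N$ such that, with

$$g_k(u)=g_{k-1}(u)+\delta_k\psi(Nu^{(1)}),$$

the probability of $E_k$ is also less than $1/k$ for $Y=1\{V>g_k(U)\}$.

Since $\sum_k\delta_k\le1/2$, the functions $g_k$ take values in $[1/4,3/4]$ and converge uniformly to a continuous $g$, with $\sup|g-g_k|\le2^{-k}/n_k$. The first $n_k$ responses generated by $g$ and by $g_k$ differ with probability at most $2^{-k}$. For $Y=1\{V>g(U)\}$ we therefore get $\mathbf P(E_k)\le1/k+2^{-k}$. □

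### 4.2 The upper bound

In this subsection (5) holds, the distribution belongs to $\mathcal P$, and $n$ exceeds a bound depending only on the parameters of $\mathcal P$. Put $\eta=\varepsilon^{\beta/3}$. Then $s_J^\beta\le2\eta$, $J\eta\to0$ and

$$\frac1{nh}\le r_n^2,\qquad \frac{s_0}{n^2h^{\kappa+3}}\le r_n^2,\qquad s_0h^{2\beta-1}\le r_n,\qquad \eta^6\le r_n.\tag{6}$$

The first inequality follows from (4), and so does the second if $s_0=\varepsilon$. If $s_0=h$, then $nh^{\kappa+1}\ge1$ and the second follows from the first. For the last two, note that $h\ge\varepsilon^{(2\kappa+3)/(2\beta+\kappa+3)}\ge\varepsilon^2$. This gives the fourth. The third says that $s_0\le h^{1-\beta}$. This is clear if $s_0=h$, and otherwise it follows from $(1-\beta)(2\kappa+3)\le2\beta+\kappa+3$, which is (5).

We draw the subsamples from an infinite sequence of observations. By Chebyshev's inequality, this changes the estimate with probability at most $2/n$. The subsamples are now independent Poisson processes, so their restrictions to disjoint sets are independent. Moreover, $\mathbf EM_S(R)=\bar m(R)$ and

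$$\operatorname{Var}M_S(R)\le\frac1{\nu|R|},\qquad \mathbf P\{|M_S(R)-\bar m(R)|>t\}\le2e^{-\nu|R|t^2/4}\quad(0<t\le1).\tag{7}$$

The last bound is Chernoff's inequality, because the centred sum has cumulant generating function $\nu\,\mathbf E\{(e^{zY}-1-zY)1\{X\in R\}\}\le\nu|R|z^2$ for $|z|\le1$.

For $Q=(I,l)$, put $t_Q=|lh-g(u_I)|$, $a_Q=\mathbf EA_Q$ and $b_Q=\mathbf EB_Q$. Then $|a_Q|,|b_Q|\le1$. We call $Q$ *near* if $t_Q<4h$, and *far* otherwise. For each $I$ there are at most eight near pairs.

**Lemma 2** *If $Q$ is far, then $|a_Q|+|b_Q|\le ch^\beta$. For every $I$,*

$$\sum_{l:\,(I,l)\text{ near}}a_{(I,l)}\,b_{(I,l)}=\Delta^2+O(h^\beta).$$

**Proof.** The contribution of $f$ to $a_Q$ and $b_Q$ is $O(h^\beta)$, and $g$ varies by at most $h$ on $I$. If $Q$ is far, all four boxes lie on the same side of the edge. This proves the first claim.

Integrating the indicator in (1) gives

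$$a_Q=\Delta p_Q+O(h^\beta),\qquad p_Q=\frac1{|I|}\int_I\big(1-|l-g(u)/h|\big)_+\,du,$$

where $\sum_lp_{(I,l)}=1$. If $p_Q>0$, then $|g(u)-lh|<2h$ for all $u\in I$. In this case $Q$ is near, $R_{I,l+2}$ lies above the edge and $R_{I,l-3}$ lies below it, so $b_Q=\Delta+O(h^\beta)$. Summing over the near pairs gives the second claim. □

The same reasoning applies to $D_S(Q,s)$. Since $|g(u)-g(u_I)|\le s$ on $I(s)$, we have for $s\le s_J$

$$\mathbf ED_S(Q,s)=\Delta\,q(Q,s)+O(\eta),\tag{8}$$

where $q(Q,s)\in[0,1]$ is the difference of the proportions of the two boxes that lie above the edge. It equals $1$ if $t_Q\le4s$, and $0$ if $t_Q\ge7s$. Both boxes have volume at least $s^{\kappa+1}/c$.

Let $\mathcal E$ be the event that $D_{S_P}(Q,s_J)$ is within $\eta$ of its mean for all $Q$. There are at most $ch^{-\kappa-1}\le cn^2$ pairs $Q$, and $ns_J^{\kappa+1}\eta^2\ge n^{1/3}$ because $\varepsilon\ge n^{-1/2}$. Hence (7) gives

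$$\mathbf P(\mathcal E^c)\le c/n.\tag{9}$$

In the next two lemmas, all moments are conditional on a value of $S_P$ for which $\mathcal E$ holds.

**Lemma 3** *Let $\tau_j=2^{j/2}/(ns_j^{\kappa+1})$.*

*(i) If $Q$ is near, then $|\mathbf EW_Q-1|\le cr_n$.*

*(ii) For all $Q$, $\ \mathbf EW_Q^2\le c\min\{1,(s_0/t_Q)^4\}$.*

*(iii) For all $Q=(I,l)$ and $Q'=(I',l')$,*

$$|\operatorname{Cov}(W_Q,W_{Q'})|\le c\sum_{j<J}\tau_j\,1\{\|u_I-u_{I'}\|\le2w(s_j)\}.$$

**Proof.** By (8) and the definition of $\mathcal E$, we have $|\tilde\Delta-\Delta|\le c\eta$. For the same reason, the indicator in $W_Q$ is one if $t_Q\le4s_J$ and zero if $t_Q\ge7s_J$.

The seven factors in $T_{j,Q}$ are independent and identically distributed. By (7) and (8), they have mean $\zeta=1-q(Q,s_j)+O(\eta)$ and variance $\sigma^2\le c\tau_j$. Also $\tau_j\le2^{-j}$, because $s_0\ge\varepsilon$. Consequently,

$$\mathbf ET_{j,Q}=1-\zeta^7,\qquad \operatorname{Var}T_{j,Q}=(\zeta^2+\sigma^2)^7-\zeta^{14}\le c\tau_j,\qquad \mathbf ET_{j,Q}^2\le1+c\eta+c\tau_j.\tag{10}$$

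The product of the last bounds over $j<J$ is at most $c$. Variables with different $j$ are independent.

If $Q$ is near, then $q(Q,s_j)=1$ for all $j$. So $\mathbf EW_Q=(1+O(\eta^7))^J=1+O(\eta^6)$, and (i) follows from (6).

The bound $\mathbf EW_Q^2\le c$ follows from (10). To finish (ii) we may assume that $7s_0\le t_Q<7s_J$. At least $\log_2(t_Q/(7s_0))$ indices $j<J$ satisfy $7s_j\le t_Q$. For these, $q(Q,s_j)=0$ and so $\mathbf ET_{j,Q}^2\le c\eta^2+c2^{-j}$. This is at most $1/16$ except for a bounded number of $j$, which gives (ii).

For (iii), write

$$\prod_j\mathbf E\{T_{j,Q}T_{j,Q'}\}-\prod_j\mathbf ET_{j,Q}\,\mathbf ET_{j,Q'}$$

as a telescoping sum. By (10), its absolute value is at most $c\sum_j|\operatorname{Cov}(T_{j,Q},T_{j,Q'})|$. The $j$-th covariance is $O(\tau_j)$, and it vanishes if $I(s_j)$ and $I'(s_j)$ are disjoint. □

**Lemma 4** $\ \mathbf E(Z_n-\Delta^2)^2\le cr_n^2$.

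**Proof.** Since $s_0\ge h$, Lemma 3 (ii) gives, for every $I$,

$$\sum_l\mathbf EW_{(I,l)}^2\le\frac{cs_0}{h},\qquad \sum_l\big(\mathbf EW_{(I,l)}^2\big)^{1/2}\le\frac{cs_0}h.\tag{11}$$

Split $Z_n=Z_{1,n}+Z_{2,n}+Z_{3,n}$, where

$$Z_{1,n}=\sum_Q|I|W_Q(A_QB_Q-a_Qb_Q),\qquad Z_{2,n}=\sum_{Q\text{ near}}|I|W_Qa_Qb_Q,\qquad Z_{3,n}=\sum_{Q\text{ far}}|I|W_Qa_Qb_Q.$$

The variables $A_QB_Q-a_Qb_Q$ are centred and independent of the weights. Two of them are independent unless $I=I'$ and $|l-l'|\le5$. As $|I|$ is of order $h^\kappa$, (7) gives

$$\operatorname{Var}(A_QB_Q)\le\frac{c}{(nh^{\kappa+1})^2}+\frac{c(a_Q^2+b_Q^2)}{nh^{\kappa+1}}.$$

Using $\sum_I|I|^2\le ch^\kappa$, Lemma 2, Lemma 3 (ii), (11) and (6), we obtain

$$\mathbf EZ_{1,n}^2\le11\sum_Q|I|^2\,\mathbf EW_Q^2\operatorname{Var}(A_QB_Q)\le\frac{cs_0}{n^2h^{\kappa+3}}+\frac{c(1+s_0h^{2\beta-1})}{nh}\le cr_n^2.$$

By Lemma 2 and Lemma 3 (i), $\mathbf EZ_{2,n}=\Delta^2+O(r_n)$. For fixed $I$, the cubes $I'$ with $\|u_I-u_{I'}\|\le2w(s_j)$ have total volume at most $cs_j^\kappa$, since $s_j\ge h$. So Lemma 3 (iii) yields

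$$\operatorname{Var}Z_{2,n}\le c\sum_{j<J}\tau_js_j^\kappa=\frac c{ns_0}\sum_{j<J}2^{-j/2}\le\frac c{nh}\le cr_n^2.$$

Finally, Minkowski's inequality, Lemma 2, (11) and (6) give

$$(\mathbf EZ_{3,n}^2)^{1/2}\le ch^{2\beta}s_0/h\le cr_n.\qquad\square$$

### 4.3 The lower bound

We use Le Cam's method (cf. Tsybakov (2009), Chapter 2). Let $P_0$ and $P_1$ be mixtures of sample distributions from $\mathcal P$ with $\Delta=1/2$ and $\Delta=1/2-r$, respectively. If $H^2(P_0,P_1)\le1/4$, their total variation distance is at most $1/2$. Every estimate then errs by at least $r/2$ with probability at least $1/4$ under one of them, so

$$\sup_{\mathcal P}\mathbf E(\Delta_n^*-\Delta)^2\ge r^2/16.\tag{12}$$

We also use that $H^2$ is subadditive over products and is bounded by the $\chi^2$-divergence.

The first rate in (2) comes from a flat edge. Let $Y$ be binary with regression function

$$\frac14+\frac12\,1\{v>\tfrac12\}\qquad\text{or}\qquad\frac14+r\min\left\{1,\frac{(v-\frac12)_+}b\right\}+\Big(\frac12-r\Big)1\{v>\tfrac12\},\tag{13}$$

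where $r=\min\{C,1/5\}\,b^\beta$. For small $b$, both distributions belong to $\mathcal P$. For $b=n^{-1/(2\beta+1)}$, the laws of the samples satisfy $H^2\le\frac{16}3nr^2b\le1/4$.

For the second rate, let $\kappa>2\beta$. Then $h/\varepsilon\to0$ and

$$n^2h^{2\beta+\kappa+3}=\varepsilon.\tag{14}$$

Put $s=\lambda\varepsilon$ and $r=\gamma h^\beta$, with small constants $\lambda,\gamma>0$ to be chosen. Let $n$ be so large that $h\le s\le1/8$ and $r\le1/4$. The constants $c$ below do not depend on $\lambda$ or $\gamma$.

For a mesh $\ell>0$, attach independent variables, uniform on $[-1,1]$, to the points of $\ell\mathbb Z^{d-1}$, and let $\Xi_\ell$ be their multilinear interpolation. This random field has three properties.

- **(F1)** $|\Xi_\ell|\le1$ and $|\Xi_\ell(u)-\Xi_\ell(u')|\le2d\min\{1,\|u-u'\|/\ell\}\le2d(\|u-u'\|/\ell)^\alpha$.
- **(F2)** $\Xi_\ell(u)$ has a density bounded by $2^d$, because one interpolation weight is at least $2^{1-d}$.
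- **(F3)** If $\|u-u'\|\ge2\ell$, then $\Xi_\ell(u)$ and $\Xi_\ell(u')$ use disjoint sets of the uniform variables.

Let $\ell(t)=(4dt/C)^{1/\alpha}$. Take independent fields $\Xi$ and $\xi$ of this type, with meshes $\ell(s)$ and $\ell(h)$. Let $\Phi_u$ be the distribution function of $\xi(u)$, and define

$$G=\frac12+s\,\Xi,\qquad g=G+h\xi,\qquad F(u,v)=\Phi_u\left(\frac{v-G(u)}h\right),$$

$$m_0=\frac14+\frac12\,1\{v>g(u)\},\qquad m_1=\frac14+rF(u,v)+\Big(\frac12-r\Big)1\{v>g(u)\}.$$

The coarse field hides the position of the edge. The fine field makes the part $r$ of the jump of $m_0$ imitate the continuous ramp $rF$ in $m_1$.

**Lemma 5** *Suppose that $2^d(1+C)\gamma\le C$. For every realization of the fields, the distributions with uniform design, binary response and regression functions $m_0$ and $m_1$ belong to $\mathcal P$. Their jump sizes are $1/2$ and $1/2-r$.*

**Proof.** Both functions take values in $[1/4,3/4]$. By (F1), $G$ and $h\xi$ are $\alpha$-Hölder with constant $C/2$, and $|g-1/2|\le2s\le1/4$. So $g$ satisfies (3).

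The Hölder bound for $h\xi$ holds surely. Together with (F2), it gives

$$|\Phi_u(t)-\Phi_{u'}(t')|\le2^d\left(|t-t'|+\frac{C\|u-u'\|^\alpha}{2h}\right).$$

With $\rho=\|u-u'\|^\alpha+|v-v'|$, we conclude that

$$r|F(u,v)-F(u',v')|\le r\min\{1,2^d(1+C)\rho/h\}\le2^d(1+C)\gamma\rho^\beta.$$

So $f=1/4+rF$ satisfies (3). □

Let $P_0$ and $P_1$ be the corresponding laws of the sample, averaged over both fields. We define a graph on $\{1,\dots,n\}$ which depends only on the design. Join $i$ and $j$ if $V_i,V_j\in[\frac12-2s,\frac12+2s]$ and $\|U_i-U_j\|<2\ell(s)$. Call a joined pair *close* if, in addition,

$$\|U_i-U_j\|<2\ell(h)\qquad\text{and}\qquad|V_i-V_j|\le(4d+2)h.$$

**Lemma 6** *Condition on the design. Under both $P_0$ and $P_1$, the responses in different connected components are independent. Let $K$ be a component with $k$ elements, and let $p_0,p_1$ be the two laws of $(Y_i)_{i\in K}$. Then*

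$$H^2(p_0,p_1)\le c\,8^k\left(\frac{rh}s\right)^2\,1\{K\text{ contains a close pair}\}.$$

**Proof.** If $|v-1/2|>2s$, then $m_0(u,v)=m_1(u,v)$ does not depend on the fields. By (F3) and $\ell(h)\le\ell(s)$, the remaining points of different components use disjoint sets of the uniform variables. This proves the independence.

Now condition also on $G$. Call $i\in K$ *active* if $|V_i-G(U_i)|\le h$. If $i$ is not active, then $m_0(X_i)=m_1(X_i)$ does not depend on $\xi$. For every $i$, the averages of $m_0(X_i)$ and $m_1(X_i)$ over $\xi$ are both equal to $1/4+F(X_i)/2$.

Suppose that $\|U_i-U_j\|\ge2\ell(h)$ for any two active indices. By (F3), the responses in $K$ are then conditionally independent under both hypotheses. They are binary with the same means, so their conditional laws coincide.

Otherwise there are active indices $i\ne j$ with $\|U_i-U_j\|<2\ell(h)$. They satisfy $|G(U_i)-G(U_j)|\le4dh$, so they form a close pair. By (F2), the probability over $G$ that $K$ has any active index is at most $2^{d+1}kh/s$. Moreover, for every $G$ the two conditional laws are within $kr$ in total variation, because $|m_0-m_1|\le r$.

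Averaging over $G$, we get

$$\sum_y|p_0(y)-p_1(y)|\le c\,k^2\,\frac{rh}s\,1\{K\text{ contains a close pair}\}.$$

Since $p_0(y)\ge4^{-k}$ for all $y$, the $\chi^2$-divergence is at most $4^k$ times the square of this sum. It remains to use $k^4\le c2^k$. □

**Lemma 7** *The constants $\lambda$ and $\gamma$ can be chosen so that Lemma 5 applies and $H^2(P_0,P_1)\le1/4$ for all large $n$.*

**Proof.** Let $k_1$ be the size of the component of the index $1$. The design has the same law under $P_0$ and $P_1$, so Lemma 6 gives

$$H^2(P_0,P_1)\le c\left(\frac{rh}s\right)^2n^2\,\mathbf E\left\{8^{k_1}1\{1\text{ and }2\text{ are close}\}\right\}.$$

The indices $1$ and $2$ are close with probability at most $csh^{\kappa+1}$.

Fix such values of $X_1$ and $X_2$. A further design point is joined to any given point with probability at most

$$p=4s\,(4\ell(s))^{d-1}=c\lambda^{\kappa+1}/n.$$

Choose $\lambda$ so that $np\le1/(16e)$. If $k_1\ge k+2$, the graph contains a forest with roots $1,2$ and $k$ other vertices. There are at most $\binom nk(k+2)^k$ such forests, as one sees by choosing the $k$ vertices and a parent for each. Integrating out the leaves one at a time shows that each forest is present with probability at most $p^k$. Hence

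$$\mathbf P\{k_1\ge k+2\mid X_1,X_2\}\le\frac{(np)^k(k+2)^k}{k!}\le e^2\,16^{-k}.$$

It follows that $\mathbf E\{8^{k_1}\mid X_1,X_2\}\le128e^2$. By (14),

$$H^2(P_0,P_1)\le\frac{c\,n^2r^2h^{\kappa+3}}s=\frac{c\gamma^2}\lambda.$$

Now take $\gamma$ small. □

**Proof of Theorem 2.** For a), note that $|\hat\Delta_n-\Delta|\le\min\{1,|Z_n-\Delta^2|/(2\Delta_0)\}$ whenever the subsamples fit into the data. Lemma 4 and (9) therefore bound the risk by $cr_n^2+c/n$, which is at most $c_1r_n^2$ by (6). For b), apply (12) to the pair (13) if $\kappa\le2\beta$, and to the mixtures of Lemmas 5 and 7 if $\kappa>2\beta$. □

## References

[1] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Series A* **50**, pp. 381–393.

[2] Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

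[3] Devroye, L. and Lugosi, G. (2002). Almost sure classification of densities. *Journal of Nonparametric Statistics* **14**, pp. 675–698.

[4] Garlipp, T. and Müller, C. H. (2007). Robust jump detection in regression surface. *Sankhyā* **69**, pp. 55–86.

[5] Gunsilius, F. and Van Dijcke, D. (2023). Free discontinuity regression: with an application to the economic effects of internet shutdowns. arXiv:2309.14630.

[6] Henneuse, H. (2024). A geometric approach for multivariate jumps detection. arXiv:2410.03231.

[7] Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* **52**, pp. 793–816.

[8] Kohler, M. and Krzyżak, A. (2013). Estimation of a jump point in random design regression. Preprint, Technische Universität Darmstadt.

[9] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Lecture Notes in Statistics 82, Springer-Verlag, New York.

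[10] Morvai, G., Kulkarni, S. R. and Nobel, A. B. (1999). Regression estimation from an individual stable sequence. *Statistics* **33**, pp. 99–118.

[11] Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Annals of Statistics* **20**, pp. 737–761.

[12] Porter, J. and Yu, P. (2015). Regression discontinuity designs with unknown discontinuity points: testing and estimation. *Journal of Econometrics* **189**, pp. 132–147.

[13] Qiu, P. (1998). Discontinuous regression surfaces fitting. *Annals of Statistics* **26**, pp. 2218–2245.

[14] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, pp. 1305–1321.

[15] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* **48**, pp. 3589–3618.

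[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
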